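\documentclass[10pt,a4paper,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\dd}{\mathcal D}
\newcommand{\UU}{\mathbb U}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\ar}{ar}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Multiplicative Query Approximation in Infinite
Probabilistic Databases of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
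Open-world probabilistic databases (PDBs) give small positive probabilities to
facts that have not been recorded. Grohe and Lindner (PODS '19) constructed
such PDBs over infinite universes. They showed that query probabilities can be
approximated additively but, in their input model, not multiplicatively. An
additive error, however, hides the small probabilities for which the model was
introduced.

We show that multiplicative approximation is possible when the fact
probabilities of a tuple-independent PDB form tensors of bounded rank.
\emph{Every} monotone generic query that is decidable in polynomial time, and
hence every Datalog query, has a fully polynomial randomized approximation
scheme on finite PDBs of bounded rank. Given oracles for sampling and for
finitely many moments, the scheme extends to countably infinite PDBs that are
within a factor $K$ of a factorization of bounded dimension. Its running time
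is polynomial in $K$ and in the weight of the factorization, however slowly the
fact probabilities converge. If these probabilities are at most $1/2$,
monotonicity can be traded for a factor exponential in the expected instance
size. Under standard complexity assumptions, neither the rank bound nor
monotonicity can simply be dropped.

The algorithm rests on a quantitative version of Cohen's theorem on symmetric
polynomial ideals, with constants independent of the number of variables. The
exponents in the running time depend on the query and the rank, and our proof
gives no explicit bound on them.
\end{abstract}

\section{Introduction}
A probabilistic database (PDB) is a probability distribution on database
instances. In the basic model, that of \emph{tuple-independent} PDBs, every
fact $f$ has a probability $p_f$ and the facts occur independently
\cite{SORK}. Ceylan, Darwiche, and Van den Broeck \cite{CDV} objected to the
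convention that unlisted facts have probability $0$. Grohe and Lindner
\cite{GL} carried this open-world view over to infinite universes. They proved
that a tuple-independent PDB with given fact probabilities exists precisely if
$\sum_f p_f$ is finite, and they used this to complete finite PDBs by
infinitely many new facts.

A completion serves to tell unlikely answers from very unlikely ones. Think of
a database of bank transfers, completed by small probabilities for transfers
that have escaped the records, and ask which accounts have received money from
a given account, directly or indirectly. For two accounts outside the records,
the answers may have probabilities $10^{-9}$ and $10^{-30}$. An algorithm with
additive error $10^{-3}$ may report $0$ for both, just as a closed-world system
would. To compare such answers, or to condition on one of them, we need a
\emph{multiplicative} guarantee.

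The algorithm of Grohe and Lindner is additive, and its running time depends on
how fast $\sum_f p_f$ converges \cite[Proposition~6.1]{GL}. They also proved
that no multiplicative guarantee is possible if the PDB is given by a Turing
machine and its expected size \cite[Proposition~6.2]{GL}, and they asked for
efficient approximation algorithms for suitable representations. There is a
second obstacle, which is present for finite PDBs as well: some fixed Datalog
query is NP-hard to approximate (Proposition~\ref{pro:rank-needed}).

The latter hardness proof chooses every fact probability individually.
Probabilities of unknown facts are not obtained in this way. They come from a
model, which may multiply the frequencies of the entities in a fact, add up a
few such products, or apply a multilinear form to feature vectors of the
entities. In all these cases, the array of fact probabilities has bounded
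\emph{rank}.

In this paper, we prove that bounded rank makes all monotone generic
polynomial-time queries approximable. On finite tuple-independent PDBs of
bounded rank, each of them has a fully polynomial randomized approximation
scheme (Corollary~\ref{cor:finite}). Our main result, Theorem~\ref{thm:main},
covers infinite PDBs, to which we assume access by sampling and moment oracles.
It allows the probabilities to deviate from a low-rank array by a factor that
enters the running time polynomially. This includes natural completions of
finite PDBs of arbitrary rank (Example~\ref{exa:completion}). Queries that are
not monotone are covered too, with a running time that is also polynomial in
the inverse probability of the empty instance. All bounds concern data
complexity, that is, the query and the rank are fixed.

The reason is that at bounded rank, the improbability of a query can always be
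attributed to a bounded number of facts. The minimal models of a query may be
arbitrarily large. Nevertheless, every model contains a set of bounded size
that is, up to a polynomial factor, no more likely to be present than some
\emph{model} of bounded size (Theorem~\ref{thm:core}). The small model is in
general not contained in the large one.

We define rank in Section~\ref{sec:rank}. Section~\ref{sec:division} contains
the technical heart of the paper, a division inequality for symmetric ideals.
We derive the structural theorem from it in Section~\ref{sec:cores}. The
algorithm and its limits are the subject of Section~\ref{sec:evaluation}.

\subsection*{Related Work}
The theory of infinite tuple-independent PDBs was developed further in
\cite{GL22}, which retains the additive algorithm and the multiplicative
impossibility result, and in \cite{CGLS}, which studies expressive power.

For finite PDBs, tractability is usually obtained by restricting the query.
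Dalvi and Suciu \cite{DS} classified the exact complexity of unions of
conjunctive queries, and all of these can be approximated by the method of
Karp, Luby, and Madras \cite{KLM}. Our estimator is an adaptation of that
method. Over binary schemas, exact evaluation is \#P-hard for every
homomorphism-closed query that is not equivalent to such a union \cite{AC}.
Approximation schemes are known for particular recursive problems, such as
forms of network reliability \cite{GJ,FG}. On the side of the data, bounded
treewidth makes monadic second-order queries tractable \cite{ABS}, but the
possible facts of an open-world completion typically form an infinite clique.

Van den Broeck and Darwiche \cite{VD} showed that evidence of bounded Boolean
rank preserves the tractability of lifted inference. Friedman and Van den
Broeck \cite{FV} designed an embedding model for which unions of conjunctive
queries are tractable. Dalvi, Miklau, and Suciu \cite{DMS} determined the
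asymptotic probabilities of conjunctive queries when the expected size is fixed
and the facts of each relation are equally likely. We are not aware of an
earlier multiplicative scheme for all Datalog queries at bounded rank.

On the algebraic side, we build on Cohen's theorem that symmetric ideals are
finitely generated up to symmetry \cite{Cohen,AH,HS}, which in turn rests on
Higman's lemma \cite{Higman}. For a fixed number of variables, bounds for
division by the generators of an ideal are classical
\cite[Chapter~II]{GR}. Our task is to make such a bound independent of the
number of variables. The change of parameters used for this is inspired by
flattening \cite{RG}, although we need only Noether normalization.

\section{Preliminaries}

\subsection{Relational Databases and Queries}
We fix a countably infinite universe $\UU$ of \emph{entities} and a finite
schema $\tau$ with arities between $1$ and $r$. An \emph{instance} $D$ is a
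finite set of facts $R(u_1,\dots,u_k)$. By $\deg_u D$ we denote the number of
occurrences of the entity $u$ in the facts of $D$, counted with multiplicity.
We write $B\preceq D$ if $\deg_u B\le\deg_u D$ for all $u$. This does not imply
$B\subseteq D$. For a family $a=(a_f)$ of numbers indexed by the facts, we let
$a(D)\coloneqq\prod_{f\in D}a_f$.

A Boolean query $Q$ is a set of instances, called its \emph{models}. It is
\emph{generic} if it is closed under the permutations of $\UU$, and
\emph{monotone} if it is closed under supersets. It is a \emph{polynomial-time}
query if membership is decidable in time polynomial in $|D|$. Constant-free
sentences of first-order and fixed-point logic are generic polynomial-time
queries, and those of Datalog are monotone in addition. Constants and free
variables are dealt with in Corollary~\ref{cor:constants}.

\subsection{Probabilistic Databases}
All PDBs in this paper are tuple-independent. Such a PDB $\dd$ is given by
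numbers $p_f\in[0,1]$ with $\mu\coloneqq\sum_f p_f<\infty$, and
\[
  P(\{D\})=p(D)\prod_{f\notin D}(1-p_f)
\]
(see \cite[Section~4.1]{GL}). The number $\mu$ is the expected size of an
instance. As $\Ex\binom{|D|}{j}\le\mu^j/j!$, for fixed $c$ and $j$ we have
\begin{equation}\label{eq:moments}
  \Ex\big((c+|D|)^j\big)=O\big((1+\mu)^j\big).
\end{equation}
An \emph{$\epsilon$-approximation} of $P(Q)$ is a random number that lies
between $(1-\epsilon)P(Q)$ and $(1+\epsilon)P(Q)$ with probability at least
$3/4$. A \emph{fully polynomial randomized approximation scheme (FPRAS)}
computes one in time polynomial in the input length and $1/\epsilon$.

\subsection{Vectors and Polynomials}
For a vector, a matrix, or a family of these, $\|\cdot\|$ is the supremum of
the moduli of the entries. The following standard observation is used under the
name \emph{barycentric spanner} in \cite{AK}.

\begin{lemma}\label{lem:spanner}
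Every finite family of vectors has a \emph{spanner}, that is, a linearly
independent subfamily of which every member of the family is a linear
combination with coefficients of modulus at most $1$.
\end{lemma}

\begin{proof}
Among the subfamilies that are bases of the span, take one whose determinant
has the largest modulus, and apply Cramer's rule.
\end{proof}

\begin{lemma}\label{lem:roots}
For all $n\ge1$ and $C$ there is a $C'$ with the following property. Let
$P_\sigma$, for $\sigma\in[0,1]$, be monic complex polynomials of degree $n$.
Suppose that the coefficients of $P_0$ have modulus at most $C$ and that those
of every $P_\sigma$ differ from them by at most $\epsilon\le1$. If $w(\sigma)$
is a root of $P_\sigma$ that depends continuously on $\sigma$, then
$|w(1)-w(0)|\le C'\epsilon^{1/n}$.
\end{lemma}

\begin{proof}
We have $|w(\sigma)|\le C+2$ and hence $|P_0(w(\sigma))|=O(\epsilon)$. So the
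path $w$ stays in the union of $n$ discs of radius $O(\epsilon^{1/n})$ around
the roots of $P_0$. A connected subset of this union has diameter
$O(\epsilon^{1/n})$.
\end{proof}

Now let $y_u$ be a vector of $m$ variables for every $u\in\UU$, where $m$ is
fixed. The permutations of $\UU$ act on the ring $\CC[y_u\colon u\in\UU]$.

\begin{fact}[Cohen \cite{Cohen}; see also \cite{AH,HS}]\label{fac:cohen}
Every ideal of\/ $\CC[y_u\colon u\in\UU]$ that is closed under the permutations
of\/ $\UU$ is generated by finitely many orbits.
\end{fact}

A non-zero polynomial $\Phi$ is \emph{multihomogeneous} if for every $u$ it is
homogeneous in $y_u$, of a degree denoted by $\deg_u\Phi$. As for instances,
$\Psi\preceq\Phi$ means that $\deg_u\Psi\le\deg_u\Phi$ for all $u$.

We use two further textbook facts. By \emph{Noether normalization}, a finitely
generated domain over $\CC$ of transcendence degree $n$ is integral over a
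polynomial subring in $n$ variables. By the \emph{Jacobian criterion}, $n$
algebraically independent rational functions in $n$ variables over a field of
characteristic $0$ have a non-zero Jacobian determinant.

\section{Probabilistic Databases of Bounded Rank}\label{sec:rank}
A \emph{fiber} of a PDB is a function $\UU\to\RR$ of the form
$u\mapsto p_{R(u_1,\dots,u,\dots,u_k)}$, in which one position varies and the
others are fixed.

\begin{definition}
The \emph{rank} of a PDB is the dimension of the real vector space spanned by
its fibers.
\end{definition}

For a single binary relation, this number lies between the usual rank of the
matrix of probabilities and twice that rank. A unary relation contributes at
most $1$. Our algorithm works with an explicit factorization, which has to
match the probabilities only up to a factor.

\begin{definition}
An \emph{envelope} of \emph{dimension} $d$ consists of a probability
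distribution $(t_u)$ on $\UU$, vectors $y_u\in[-1,1]^d$, and a real multilinear
form $\Gamma_R$ on $(\RR^d)^{\ar(R)}$ for each $R\in\tau$, such that all
numbers
\[
  a_{R(u_1,\dots,u_k)}\coloneqq
  t_{u_1}\cdots t_{u_k}\cdot\Gamma_R(y_{u_1},\dots,y_{u_k})
\]
are non-negative. It has \emph{weight} $\Lambda\ge1$ if the absolute values of
all coefficients of all $\Gamma_R$ add up to at most $\Lambda$. It is an
envelope \emph{of $\dd$ with distortion $K\ge1$} if $a_f/K\le p_f\le a_f$ for
all facts $f$.
\end{definition}

We write $t(D)\coloneqq\prod_u t_u^{\deg_u D}$. Note that
$\mu\le\sum_f a_f\le\Lambda$.

\begin{lemma}\label{lem:envelope}
Let $\dd$ have rank at most $d$.
\begin{enumerate}
\item $\dd$ has an envelope of dimension $d$, distortion $1$, and weight
  $1+d^{2r}\mu$.
\item If $\dd$ is a finite table with rational probabilities over $n\ge1$
  entities, then for fixed $d$ an envelope of dimension $d$, distortion $1$,
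  and weight $|\tau|(dn)^r$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

The proof is linear algebra and is given in the appendix.

\begin{example}\label{exa:strings}
Let $\UU=\Sigma^*$, and let $\pi_1,\dots,\pi_d$ be distributions on strings,
each of which generates independent letters and stops with a fixed probability
in every step. Let $a_{R(u_1,\dots,u_k)}$ be a linear combination of the
products $\pi_{i_1}(u_1)\cdots\pi_{i_k}(u_k)$ that is non-negative everywhere.
With $t\coloneqq\frac1d\sum_i\pi_i$ and $y_{u,i}\coloneqq\pi_i(u)/(dt_u)$, this
is an envelope of dimension $d$. A one-letter alphabet yields geometric
distributions on the integers, as in \cite[Example~5.7]{GL}.
\end{example}

\begin{example}\label{exa:completion}
Take any finite PDB over $n$ entities whose listed facts have probability at
least $\lambda\in(0,1)$. Let $t$ give mass $1/(2n)$ to each of these entities
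and spread the remaining mass over the rest of $\UU$. Complete the PDB by
giving every unlisted fact $R(u_1,\dots,u_k)$ the probability
$\lambda t_{u_1}\cdots t_{u_k}$. The rank of the completion may be of order
$n$. Yet the numbers $(2n)^r t_{u_1}\cdots t_{u_k}$ form an envelope of
dimension $1$, weight $|\tau|(2n)^r$, and distortion $(2n)^r/\lambda$.
\end{example}

\begin{example}\label{exa:cancel}
Let $a_{R(u,v)}=t_ut_v(w_u-w_v)^2$, with positive $t_u$ and distinct
$w_u\in[0,1]$. This envelope has dimension $3$. It is not a finite sum of
non-negative products, because finitely many rectangles that avoid the diagonal
cannot cover all other pairs. Here a probability can be small because large
terms cancel.
\end{example}

\section{Division in Symmetric Ideals}\label{sec:division}
The weight $a(D)$ of an instance is a polynomial in the data of the envelope.
For a generic query, the polynomials of the models generate a symmetric ideal,
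so by Fact~\ref{fac:cohen} they are combinations of the polynomials of small
models. This tells us when a query has probability $0$. To estimate a positive
probability we need more, because nothing is known about the size of the
coefficients in these combinations.

For a polynomial $\Phi$, a complex point $y$, and $\delta>0$, let
\[
  |\Phi|_{y,\delta}\coloneqq\max\{|\Phi(y')|\colon y'\text{ complex},\
  \|y'-y\|\le\delta\}.
\]

\begin{theorem}\label{thm:division}
Let $\mathcal P\subseteq\CC[y_u\colon u\in\UU]$ be a set of multihomogeneous
polynomials that is closed under the permutations of\/ $\UU$. There are a union
$\mathcal B\subseteq\mathcal P$ of finitely many orbits and an integer $L\ge1$
such that
\[
  |\Phi(y)|\le\delta^{-L}\cdot|\Phi|_{y,\delta}\cdot
  \max\{|\Psi(y)|\colon\Psi\in\mathcal B,\ \Psi\preceq\Phi\}
\]
for all $\Phi\in\mathcal P$, all $y$ with $\|y\|\le1$, and all
$\delta\in(0,\frac12]$.
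\end{theorem}

The point is that $L$ depends neither on the degree of $\Phi$ nor on the number
of its variables. We will move $y$ along a complex curve on which all relevant
generators are divisible by a single function $h_0$, and then apply the maximum
principle to $\Phi/h_0$. The curve has to move an unbounded number of entities.
We therefore tie them to a bounded number of parameters, which each entity then
follows on its own.

\subsection{Charts}
Fix $\ell\ge1$. For $y\in\CC^m$, let $v(y)\in\CC^M$ list all monomials in $y$
of degree at most $\ell$, beginning with $1$ and the entries of $y$. For an
$M\times M$ matrix $Z$ of indeterminates, put
\[
  \gamma_Z(\lambda,y)\coloneqq\lambda Z^{-1}v(y).
\]
A \emph{chart} consists of an invertible integer matrix $A$ and polynomials
$P_j\in\CC(Z)[X_1,\dots,X_j]$ for $m+1<j\le M$, such that $P_j$ is monic of
positive degree in $X_j$ and vanishes identically at
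$X=A\gamma_Z(\lambda,y)$. The \emph{coefficients} of the chart are those of the
$P_j$. They are rational functions of $Z$.

\begin{lemma}\label{lem:charts}
There are finitely many charts and a constant $C$ such that, at every matrix
$Z^0$ outside a proper algebraic subset, all coefficients of one of these
charts are defined and have modulus at most $C$.
\end{lemma}

\begin{proof}
We start with the identity matrix $A$ and construct $P_M,P_{M-1},\dots$ in this
order. Let $j>m+1$. The first $j$ entries of $A\gamma_Z(\lambda,y)$ are
polynomials over $\CC(Z)$ in the $m+1$ variables $\lambda,y$. So they satisfy a
non-zero relation $P$. Since $\gamma_Z$ is linear in $\lambda$, we may take $P$
to be homogeneous, of some degree $n\ge1$. We fix $P$ as a function of $j$ and
$A$ alone, and we exclude those $Z^0$ at which $P$ is undefined or zero.

On the complex forms of degree $n$ in $j$ variables, the maximum of
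$|P(\alpha,1)|$ over $\alpha\in\{0,\dots,n\}^{j-1}$ is a norm. Hence for one of
these $\alpha$, all coefficients of $P/P(\alpha,1)$ are bounded at $Z^0$ by a
constant that depends on $n$ and $j$ only. Pass to the new coordinates
$X_i-\alpha_iX_j$ for $i<j$, and update $A$ accordingly. Then
\[
  P_j\coloneqq
  P(X_1+\alpha_1X_j,\dots,X_{j-1}+\alpha_{j-1}X_j,X_j)\big/P(\alpha,1)
\]
is monic in $X_j$ and has bounded coefficients at $Z^0$. After the same
substitution, each earlier polynomial $P_{j'}$ is still monic in $X_{j'}$,
involves only $X_1,\dots,X_{j'}$, and has bounded coefficients. Every step has
finitely many possible outcomes, so only finitely many charts arise.
\end{proof}

\subsection{Deforming a Point}
From now on, $Z=(Z_1,\dots,Z_q)$ is a tuple of $M\times M$ matrices. We call it
invertible if all $Z_i$ are.

\begin{lemma}\label{lem:deform}
Let $H$ be a finite non-empty set of non-zero polynomials in the entries of
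$Z$. There is an $L$, depending only on $m,\ell,q,H$, with the following
property.

Let $U\subseteq\UU$ be finite, let $\kappa\colon U\to\{1,\dots,q\}$, and write
$c_u\coloneqq Z_{\kappa(u)}^{-1}v(y_u)$ for $u\in U$. Let $\Phi$ be a
polynomial in $y=(y_u)_{u\in U}$ such that, for some polynomials $G_h$,
\begin{equation}\label{eq:member}
  \Phi(y)=\sum_{h\in H}h(Z)\,G_h(y,c)
  \qquad\text{for all $y$ and all invertible $Z$.}
\end{equation}
If $Z$ is invertible, $\|Z\|<2$, $\|c\|<2$, and $0<\delta\le\frac12$, then
\[
  |\Phi(y)|\le\delta^{-L}\cdot|\Phi|_{y,\delta}\cdot\max_{h\in H}|h(Z)|.
\]
\end{lemma}

\begin{proof}
In this proof, constants depend on $m,\ell,q,H$ only. The conditions on $(Z,y)$
are open and both sides of the inequality are continuous. We may thus assume
that the given point $(Z^0,y^0)$ is \emph{general}, meaning that it avoids the
finitely many proper algebraic subsets that come up below.

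\smallskip\noindent\emph{Step 1: Parameters.}
For each $i\le q$, choose a chart for $Z_i^0$ by Lemma~\ref{lem:charts}, with
matrix $A_i$. Choose $h_0\in H$ such that $|h_0(Z^0)|$ is maximal. As $Z^0$ is
general, $h_0(Z^0)\ne0$. Let $\Theta\subseteq\CC(Z)$ consist of the entries of
$Z$, the coefficients of the chosen charts, and the quotients $h/h_0$ for
$h\in H$. At $Z^0$, all members of $\Theta$ are bounded by a constant.

There are only finitely many choices for the charts and for $h_0$. For each of
them, we fix the following data in advance. By Noether normalization, there is
a tuple $\xi$ of $qM^2$ algebraically independent elements of $\CC[\Theta]$
such that $\CC[\Theta]$ is integral over $\CC[\xi]$. Fix a monic equation over
$\CC[\xi]$ for every $\theta\in\Theta$. A monic equation of least degree for
$h_0$ has a non-zero constant term, which gives
\begin{equation}\label{eq:norm}
  h_0\cdot h^*=N(\xi)
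\end{equation}
with $h^*\in\CC[\Theta]$ and a non-zero polynomial $N$, say of degree $n$. Fix
a vector $\zeta$ at which the homogeneous part of $N$ of degree $n$ does not
vanish. Note that $\xi^0\coloneqq\xi(Z^0)$ is bounded by a constant.

\smallskip\noindent\emph{Step 2: The curve.}
By the Jacobian criterion, the map $Z\mapsto\xi(Z)$ is locally invertible at
the general point $Z^0$. So there is a holomorphic germ $Z(z)$ with $Z(0)=Z^0$
and
\[
  \xi(Z(z))=\xi^0+z\zeta.
\]
Let $u\in U$ and $i=\kappa(u)$. By the equations of the chart, all entries of
$A_i\gamma_{Z_i}(\lambda,y_u)$ are algebraic over $\CC(Z)$ and the first $m+1$
entries. Moreover, $\lambda$ and $y_u$ are rational in $Z$ and these entries.
Hence the first $m+1$ entries are algebraically independent over $\CC(Z)$, and
their Jacobian determinant with respect to $(\lambda,y_u)$ is not identically
zero. It is homogeneous in $\lambda$. As our point is general, it does not
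vanish at $(Z^0,1,y_u^0)$.

The implicit function theorem now yields holomorphic germs $\lambda_u(z)$ and
$y_u(z)$, with initial values $1$ and $y_u^0$, such that the first $m+1$
entries of
\[
  X_u(z)\coloneqq A_i\gamma_{Z_i(z)}\big(\lambda_u(z),y_u(z)\big)
\]
do not depend on $z$. The other data can be recovered from $X_u$, since
\begin{equation}\label{eq:recover}
  \lambda_u v(y_u)=Z_iA_i^{-1}X_u
  \qquad\text{and}\qquad
  \lambda_u c_u=A_i^{-1}X_u.
\end{equation}

The germs $\theta(Z(z))$ for $\theta\in\Theta$ are integral over $\CC[z]$. By
the equations of the charts, so are the entries of all $X_u(z)$. These finitely
many algebraic germs extend to meromorphic functions on a compact connected
Riemann surface, and by integrality they have no poles where $z$ is finite. All
algebraic identities between the germs remain valid on the surface. For
$\rho>0$, let $\Sigma_\rho$ be the connected component of $\{|z|<\rho\}$ that
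contains the initial point.

\smallskip\noindent\emph{Step 3: The curve stays close.}
Let $\rho$ be below a small constant, and consider any path in $\Sigma_\rho$
from the initial point. Along it, the coefficients of the monic equation for
$\theta\in\Theta$ change by $O(\rho)$, so Lemma~\ref{lem:roots} bounds the
change of $\theta$. Next, fix $u$. The initial value of $X_u$ is bounded
because $\|c\|<2$. We apply Lemma~\ref{lem:roots} to the entries
$m+2,\dots,M$ of $X_u$ in turn, using the equations of its chart. The
coefficients of each equation are fixed polynomials in $\Theta$ and in the
earlier entries of $X_u$. No other entity is involved.

It follows that on $\Sigma_\rho$, every $\theta$ and every entry of every $X_u$
differs from its initial value by at most $C\rho^{1/C}$, for a constant $C$.
Let $\rho\coloneqq\delta^{L_0}$ for a sufficiently large constant $L_0$. Recall
that $v(y_u)$ begins with $1$ and $y_u$. By \eqref{eq:recover}, on
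$\Sigma_\rho$ we then have
\begin{equation}\label{eq:close}
  |\lambda_u-1|\le\tfrac12
  \qquad\text{and}\qquad
  \|y_u-y_u^0\|\le\delta
  \qquad\text{for all }u\in U.
\end{equation}

\noindent\emph{Step 4: The maximum principle.}
By \eqref{eq:recover} and \eqref{eq:close}, all $y_u$ and $c_u$ are holomorphic
on $\Sigma_\rho$. The quotients $h/h_0$ belong to $\Theta$ and are holomorphic
as well. By \eqref{eq:member}, so is
\[
  g\coloneqq\Phi(y)/h_0(Z).
\]
The polynomial $N(\xi^0+z\zeta)$ in $z$ has degree $n$, and its leading
coefficient was fixed in advance. Choose $\rho'\in[\rho/4,\rho/2]$ at distance
at least $\rho/(8n+8)$ from the moduli of all its roots. For $|z|=\rho'$, the
modulus of the polynomial is then $\Omega(\rho^n)$. Since $h^*$ is bounded by a
constant on $\Sigma_\rho$, equation \eqref{eq:norm} shows that
$|h_0|=\Omega(\rho^n)$ at all points of $\Sigma_\rho$ with $|z|=\rho'$.

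The part of $\Sigma_\rho$ where $|z|\le\rho'$ is compact. The maximum principle
and \eqref{eq:close} give
\[
  \frac{|\Phi(y^0)|}{|h_0(Z^0)|}\le\max_{|z|=\rho'}|g|
  =O(\delta^{-nL_0})\cdot|\Phi|_{y^0,\delta}.
\]
As $\delta\le\frac12$, the implied constant can be absorbed in the exponent.
\end{proof}

\subsection{Bounding the Number of Parameters}
It remains to find the matrices $Z_i$. This is where symmetry is used for the
second time.

\begin{proof}[Proof of Theorem~\ref{thm:division}]
By Fact~\ref{fac:cohen}, the ideal generated by $\mathcal P$ is generated by
finitely many orbits. Each generator is a combination of finitely many members
of $\mathcal P$, so we may take a union $\mathcal B$ of finitely many orbits
inside $\mathcal P$. Let $\ell\ge1$ bound the total degrees in $\mathcal B$. A
member of $\mathcal B$ that involves the entities $u_1,\dots,u_j$ has
$j\le\ell$ and can be written as
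\begin{equation}\label{eq:beta}
  \Psi=\beta\big(v(y_{u_1}),\dots,v(y_{u_j})\big),
\end{equation}
where $\beta$ comes from a fixed finite list of multilinear forms. The same
expression with any other $j$ distinct entities is again a member of
$\mathcal B$.

Fix $\Phi$ and $y$. Let $U$ be the set of entities that occur in $\Phi$, and
let $\eta$ be the maximum in the theorem. Taking multihomogeneous components in
a representation of $\Phi$ by the generators, we obtain
\begin{equation}\label{eq:cohen}
  \Phi=\sum_{\Psi\in\mathcal B,\ \Psi\preceq\Phi}G_\Psi\cdot\Psi
\end{equation}
with polynomials $G_\Psi$ in the variables $(y_u)_{u\in U}$.

Give $u\in U$ the \emph{color} $\min(\deg_u\Phi,\ell)$. For given $\beta$,
whether \eqref{eq:beta} satisfies $\Psi\preceq\Phi$ depends only on the colors
of $u_1,\dots,u_j\in U$. From each color class we remove $\ell$ successive
\emph{layers}, stopping early if the class is exhausted. Each layer is a
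spanner (Lemma~\ref{lem:spanner}) for the vectors $v(y_u)$ of the entities that
are still left in the class. The removed entities are \emph{special} and the
others \emph{ordinary}. Every special entity forms a \emph{block} by itself,
and the ordinary entities of one color form one block. There are at most
$q\coloneqq\ell(\ell M+1)$ blocks. Let $\kappa(u)$ be the number of the block
of $u$.

We claim that if $\Psi\preceq\Phi$ is as in \eqref{eq:beta} and $u_i'$ lies in
the block of $u_i$ for every $i$, then
\begin{equation}\label{eq:blocks}
  \big|\beta\big(v(y_{u_1'}),\dots,v(y_{u_j'})\big)\big|\le M^\ell\eta.
\end{equation}
The $u_i'$ need not be distinct here. If $u_i$ is special, then $u_i'=u_i$.
Since $j\le\ell$, we can assign to every $i$ with ordinary $u_i$ a layer of the
same color, such that the assigned layers are distinct and contain none of
$u_1,\dots,u_j$. Expand $v(y_{u_i'})$ in the layer assigned to $i$. By
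multilinearity, the value of $\beta$ becomes a combination, with coefficients
of modulus at most $1$, of at most $M^\ell$ values of $\beta$ at
\emph{distinct} entities with the original colors. Each of these values has
modulus at most $\eta$. This proves the claim.

Substitute $v(y_u)=Z_{\kappa(u)}c_u$ in \eqref{eq:beta}. Then $\Psi$ becomes a
multilinear form in $c_{u_1},\dots,c_{u_j}$ whose coefficients are the values
of $\beta$ on columns of $Z_{\kappa(u_1)},\dots,Z_{\kappa(u_j)}$. Regard these
coefficients as polynomials in $Z$, and let $H$ be the set of the non-zero ones
that arise from any $\Psi$ in \eqref{eq:cohen}. Then \eqref{eq:member} holds.
Only finitely many sets $H$ can occur as $\Phi$ and $y$ vary, so one exponent
$L'$ in Lemma~\ref{lem:deform} serves for all of them.

For each block $i$, let the columns of $Z_i$ be a spanner for the vectors
$v(y_u)$ of that block, completed to a basis by arbitrarily short vectors. For
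unused $i\le q$, take the identity matrix. Then $\|Z\|\le1$ and $\|c\|\le1$. By
\eqref{eq:blocks}, we have $\max_h|h(Z)|\le M^\ell\eta+o(1)$ as the added
columns tend to zero. Lemma~\ref{lem:deform} yields
$|\Phi(y)|\le M^\ell\delta^{-L'}|\Phi|_{y,\delta}\,\eta$, and we absorb
$M^\ell$ in the exponent.
\end{proof}

\section{Small Cores of Large Models}\label{sec:cores}
We return to databases. The next theorem makes no assumption on the query
besides genericity.

\begin{theorem}\label{thm:core}
For every generic Boolean query $Q$ and every $d$ there is an integer $s\ge1$
such that the following holds for all envelopes of dimension $d$ and weight
$\Lambda$. For every model $D$ of $Q$ with $a(D)>0$, there are a set
$S\subseteq D$ and a model $B\preceq S$ of $Q$, both with at most $s$ facts,
such that
\begin{equation}\label{eq:core}
  \frac{a(S)}{t(S)}\le\big(s\Lambda(1+|D|)\big)^s\cdot\frac{a(B)}{t(B)}.
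\end{equation}
\end{theorem}

We call $S$ a \emph{core} of $D$. Since $0<t(S)\le t(B)$, the inequality
remains true without the denominators. In particular, $a(B)>0$.

\begin{proof}
We first express all envelopes by one system of polynomials. Give every entity
$u$ the variables $Y_{u,i}$ for $i\le d$, and $Y_{u,R,\vec\imath}$ for
$R\in\tau$ and $\vec\imath\in\{1,\dots,d\}^{\ar(R)}$. For a fact
$f=R(u_1,\dots,u_k)$ and an instance $D$, let
\[
  \Phi_f\coloneqq\sum_{\vec\imath}
  Y_{u_1,R,\vec\imath}\,Y_{u_2,i_2}\cdots Y_{u_k,i_k},
  \qquad
  \Phi_D\coloneqq\prod_{f\in D}\Phi_f.
\]
The polynomial $\Phi_D$ is multihomogeneous with $\deg_u\Phi_D=\deg_uD$. As $Q$
is generic, Theorem~\ref{thm:division} applies to
$\mathcal P=\{\Phi_D\colon D\in Q\}$. It yields $\mathcal B$ and $L$. Let
$\ell$ bound the total degrees in $\mathcal B$. These data depend only on $Q$
and $d$.

Now let an envelope be given, and let $\Gamma_{R,\vec\imath}$ be the
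coefficients of $\Gamma_R$. Define a point $\hat y$ by $Y_{u,i}=y_{u,i}$ and
$Y_{u,R,\vec\imath}=\Gamma_{R,\vec\imath}\,y_{u,i_1}/\Lambda$, and put
$w_f\coloneqq|\Phi_f(\hat y)|$. Then $\|\hat y\|\le1$, $w_f\le1$, and
\begin{equation}\label{eq:normalize}
  a(D)=\Lambda^{|D|}\,t(D)\,w(D)
\end{equation}
for all instances $D$. With $C\coloneqq(2d)^r$, we also have
$|\Phi_f|_{\hat y,\delta}\le w_f+C\delta$ for $\delta\le1$.

Let $D$ be a model with $a(D)>0$, and let $k\coloneqq|D|$. If $k\le L$, we take
$B=S=D$. Otherwise, order the facts of $D$ such that
$0<w_{f_1}\le\dots\le w_{f_k}$. Let $\theta\coloneqq w_{f_{L+1}}$ and
$\delta\coloneqq\theta/(2Ck)$. Then $|\Phi_{f_i}|_{\hat y,\delta}$ is at most
$2\theta$ for $i\le L$, and at most $(1+\frac1{2k})w_{f_i}$ for $i>L$. Hence
\[
  |\Phi_D|_{\hat y,\delta}\le2(2\theta)^L\prod_{i>L}w_{f_i}.
\]
By Theorem~\ref{thm:division}, there is a model $B\preceq D$ with at most
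$\ell$ occurrences of entities such that
$w(D)\le\delta^{-L}|\Phi_D|_{\hat y,\delta}\,w(B)$. The factors with $i>L$ and
the powers of $\theta$ cancel, and we are left with
\[
  w_{f_1}\cdots w_{f_L}\le2(4Ck)^L\,w(B).
\]
Since $B\preceq D$, we can add at most $\ell$ facts of $D$ to
$\{f_1,\dots,f_L\}$ to obtain a set $S$ with $B\preceq S$. Then
$w(S)\le2(4Ck)^Lw(B)$. By \eqref{eq:normalize}, this implies \eqref{eq:core}
for every sufficiently large constant $s\ge L+\ell$.
\end{proof}

\begin{remark}
For the envelopes with $a(D)=t(D)$, the theorem says only that below every
model there is a small one in the order $\preceq$. This is an instance of
Higman's lemma. The work in Section~\ref{sec:division} goes into handling
cancellation, as in Example~\ref{exa:cancel}, with a loss that is polynomial in
$|D|$.
\end{remark}

\section{A Multiplicative Approximation of Query Evaluation}
\label{sec:evaluation}
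Let $\dd$ be a PDB with an envelope of dimension $d$, weight $\Lambda$, and
distortion $K$. Write $x_u\coloneqq(t_u,t_uy_u)\in\RR^{d+1}$. We assume the
following access to $\dd$.
\begin{enumerate}
\item[(i)] We know $\Lambda$, $K$, and the forms $\Gamma_R$, and we can look up
  $t_u$, $y_u$, and $p_f$.
\item[(ii)] For a polynomial $g$ without constant term, we can obtain the
  \emph{moment} $\sum_u g(x_u)$.
\item[(iii)] For such a $g$ and a finite set $E\subseteq\UU$, we can draw
  $u\notin E$ with probability proportional to $g(x_u)$, provided that these
  numbers are non-negative and not all zero.
\item[(iv)] We can draw an instance from $\dd$.
\end{enumerate}
The degree of $g$ and the size of $E$ will be bounded in terms of the query and
$d$. Drawing an instance takes time linear in its size. Every other oracle call
counts as one step, as does an arithmetic operation, a comparison of numbers or
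of entities (in a fixed order), and the toss of a biased coin.

In Example~\ref{exa:strings}, the sum of a monomial in the $\pi_i(u)$ over all
strings $u$ with a given prefix is a geometric series. This provides (ii), and
it lets us carry out (iii) letter by letter. Changing the data of finitely many
entities does no harm. Assumption (iv) is only a convenience; see
Remark~\ref{rem:sampling}.

\begin{theorem}\label{thm:main}
For every generic polynomial-time Boolean query $Q$ and every $d$, there are
randomized algorithms that, given $\epsilon\in(0,1)$ and access (i)--(iv) to a
PDB with an envelope of dimension $d$, compute an $\epsilon$-approximation of
$P(Q)$ within the following bounds.
\begin{enumerate}
\item If $Q$ is monotone, the expected time is polynomial in $\Lambda$, $K$,
  and $1/\epsilon$.
\item For arbitrary $Q$, given a number $p_0$ with
  $0<p_0\le P(\{\emptyset\})$, the expected time is polynomial in $\Lambda$,
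  $K$, $1/\epsilon$, and $1/p_0$. If $p_f\le\frac12$ for all $f$, one may take
  $p_0=4^{-\mu}$.
\end{enumerate}
\end{theorem}

The PDBs in the impossibility proof of \cite[Proposition~6.2]{GL} have two
unary relations and thus rank at most $2$. There is no conflict: only the
combined mass of the two relations is known there, whereas (ii) reveals each
mass separately, up to the factor $K$.

\subsection{The Estimator}
Fix a generic query $Q$, the dimension $d$, and the number $s$ from
Theorem~\ref{thm:core}. Implied constants depend on $Q$ and $d$ only. Call an
instance \emph{small} if it has at most $s$ facts, and let
\[
  W\coloneqq\sum_{B\text{ a small model of }Q}a(B).
\]
This sum is finite because $\sum_fa_f\le\Lambda$. If $W=0$, then $P(Q)=0$ by
Theorem~\ref{thm:core}.

\begin{lemma}\label{lem:small}
In $O(1)$ steps we can compute $W$ and, if $W>0$, draw a small model $B$ with
probability $a(B)/W$.
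\end{lemma}

\begin{proof}
There are finitely many isomorphism types of small models. The total weight of
a type with $n$ entities is a sum
\[
  \sum_{u_1,\dots,u_n\text{ distinct}}G(x_{u_1},\dots,x_{u_n}),
\]
divided by the number of automorphisms. Here $G$ is a known polynomial of
degree at most $rs$ that is homogeneous of positive degree in each argument.
Inclusion--exclusion over the equalities between the $u_i$ expresses the sum by
moments. All series converge absolutely, as $\|x_u\|\le t_u$.

We choose a type according to its weight and then draw $u_1,\dots,u_n$ one by
one. Suppose $u_1,\dots,u_{j-1}$ have been drawn. By the same
inclusion--exclusion, the total weight of the tuples that continue with a new
entity $u$ is $g(x_u)$, for a polynomial $g$ without constant term that we can
compute. So we can draw $u_j$ by (iii).
\end{proof}

The estimator guesses a core from the entities of a small model and a few
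random ones, and plants it in a random instance.

\begin{lemma}\label{lem:estimator}
If $W>0$, there is a random variable $Y\ge0$ with
\[
  \Ex(Y)=P(Q)\qquad\text{and}\qquad\Ex(Y^2)=O(\Lambda^{4s}W^2).
\]
If $Q$ is a polynomial-time query, then $Y$ can be sampled in expected time
polynomial in $\Lambda$.
\end{lemma}

\begin{proof}
Draw $B$ as in Lemma~\ref{lem:small}. Choose $j\in\{0,\dots,rs\}$ uniformly and
draw $j$ entities independently from $t$. Among the small instances whose
multiset of occurrences is that of $B$ together with these $j$ entities, choose
one instance $S$ uniformly. If there is none, let $Y=0$.

Let $q(B,S)$ be the probability that this produces the pair $(B,S)$. It can be
computed in $O(1)$ steps. The last choice is among $O(1)$ instances. So for
every small model $B$ with $a(B)>0$ and every small $S\succeq B$,
\begin{equation}\label{eq:proposal}
  q(B,S)=\Omega\Big(\frac{a(B)}{W}\cdot\frac{t(S)}{t(B)}\Big).
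\end{equation}

For a model $D$ with $a(D)>0$, consider the pairs $(B,S)$ with $S\subseteq D$
and $q(B,S)>0$. Let $(B_D,S_D)$ be the one that minimizes $p(S)/q(B,S)$, with
ties broken in a fixed order. By Theorem~\ref{thm:core}, \eqref{eq:proposal},
and $p(S)\le a(S)$, such a pair exists and satisfies
\begin{equation}\label{eq:ratio}
  \frac{p(S_D)}{q(B_D,S_D)}=O\big(W\Lambda^s(1+|D|)^s\big).
\end{equation}
It can be found in time polynomial in $|D|$ by trying all small $S\subseteq D$
and all $B\preceq S$.

Having drawn $(B,S)$, draw an independent instance $D'$ from $\dd$ and let
$D\coloneqq S\cup D'$. If $D$ is a model with $a(D)>0$ and
$(B,S)=(B_D,S_D)$, let $Y\coloneqq p(S)/q(B,S)$. Otherwise let $Y\coloneqq0$.

By tuple-independence, $p(S)\cdot\Pr(S\cup D'=D)=P(\{D\})$ for all
$S\subseteq D$. Hence every model $D$ contributes exactly $P(\{D\})$ to
$\Ex(Y)$, and $\Ex(Y)=P(Q)$. By \eqref{eq:ratio}, we always have
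$Y=O(W\Lambda^s(1+s+|D'|)^s)$. The bounds on the second moment and on the
running time now follow from \eqref{eq:moments} and $\mu\le\Lambda$.
\end{proof}

Let $Q_s$ be the query asking whether an instance contains a small model of $Q$
as a subset. It is a union of conjunctive queries with inequalities.

\begin{lemma}\label{lem:lower}
We have $P(Q_s)=\Omega\big(W/(K\Lambda)^s\big)$ and
$P(Q)\ge P(\{\emptyset\})\cdot W/K^s$.
\end{lemma}

\begin{proof}
We may assume $W>0$. Let $X$ be the number of small models contained in a
random instance $D$. Then $\Ex(X)=\sum_Bp(B)\ge W/K^s$, where $B$ ranges over
the small models. As $X\le(1+|D|)^s$, conditioning on $B\subseteq D$ and using
\eqref{eq:moments} gives
\[
  \Ex(X^2)\le\sum_Bp(B)\cdot\Ex\big((1+s+|D|)^s\big)=O(\Lambda^s)\cdot\Ex(X).
\]
The first claim follows from $P(X>0)\ge\Ex(X)^2/\Ex(X^2)$. For the second, sum
the inequality $P(\{B\})\ge P(\{\emptyset\})\,p(B)$ over the small models.
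\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W=0$, we output $0$. Otherwise we output the average of independent samples
of $Y$. By Chebyshev's inequality, $4\Ex(Y^2)/(\epsilon P(Q))^2$ samples
suffice. If $Q$ is monotone, then $P(Q)\ge P(Q_s)$, and by
Lemmas~\ref{lem:estimator} and~\ref{lem:lower} this number is
$O(\Lambda^{6s}K^{2s}/\epsilon^2)$. In general, it is
$O(\Lambda^{4s}K^{2s}/(\epsilon p_0)^2)$. The last assertion holds because
$1-p\ge4^{-p}$ for $0\le p\le\frac12$.
\end{proof}

\begin{remark}\label{rem:sampling}
Assumption (iv) can be simulated if we can evaluate the exponential function
and draw Poisson variables. Let $N\ge2$. For each relation, draw a Poisson
number of tuples, with mean $N\Lambda$ and with entries drawn independently
from $t$. Then the facts $f$ are proposed independently, with probabilities
$\pi_f=1-\exp(-N\Lambda\,t(\{f\}))$. Keep a proposed fact with probability
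$\min(1,p_f/\pi_f)$. We can have $p_f>\pi_f$ only if
$\Lambda\,t(\{f\})>\frac12$, which holds for at most $2\Lambda|\tau|$ facts.
The result is therefore within total variation distance
$2\Lambda|\tau|e^{-N/2}$ of $\dd$. Taking $N$ logarithmic in $\Lambda$ and in
the number of samples makes the effect on the algorithm as small a constant as
we wish.
\end{remark}

\subsection{Consequences}
For finite PDBs, no oracles are needed.

\begin{corollary}\label{cor:finite}
For every $d$, every monotone generic polynomial-time Boolean query has an
FPRAS on the finite PDBs of rank at most $d$, given as tables of rational
probabilities in binary.
\end{corollary}

\begin{proof}
Compute an envelope by Lemma~\ref{lem:envelope}(2). Then (i)--(iv) are finite
computations, and all numbers in the algorithm are rationals of polynomial
length. Stopping long runs and taking a median turns the bound on the expected
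time into a worst-case bound.
\end{proof}

A $k$-ary query is generic \emph{with constants} $\vec c$ if it commutes with
all permutations that fix the finite tuple $\vec c$.

\begin{corollary}\label{cor:constants}
Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} also hold for the
probability that $\vec e\in Q(D)$, where $Q$ is a $k$-ary query that is generic
with constants and the tuple $\vec e$ is part of the input.
\end{corollary}

\begin{proof}
Let $e_1,\dots,e_j$ list the entries of $\vec e$ and $\vec c$. Add $j$ unary
relations, called marks. The $i$th mark has probability $\frac12$ at $e_i$ and
$0$ elsewhere. Let $Q'$ say that there are a tuple $(\vec e\,',\vec c\,')$
whose $i$th entry carries the $i$th mark and a permutation $\sigma$ with
$\sigma\vec c\,'=\vec c$ and $\sigma\vec e\,'\in Q(\sigma D)$. This Boolean
query is generic, and it inherits monotonicity and polynomial time from $Q$.
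Its probability is $2^{-j}$ times the one we want. The probability of the empty
instance also changes by the factor $2^{-j}$.

The rank grows by at most $j$. For the envelope, let $b_u\in\{0,1\}^j$ indicate
the $i$ with $u=e_i$, and define
\[
  t_u'\coloneqq\frac{t_u+\sum_ib_{u,i}}{j+1},\qquad
  t_u'y_u'\coloneqq\frac{(t_uy_u,b_u)}{j+1}.
\]
After rescaling the forms, this is an envelope of dimension $d+j$, distortion
$K$, and weight $O(\Lambda)$. Outside $\{e_1,\dots,e_j\}$ we have
$x_u'=(x_u,0)/(j+1)$, so the oracles carry over.
\end{proof}

The analysis also has a consequence that does not mention computation. At
bounded rank, every monotone generic query can be replaced by a non-recursive
one at the cost of a factor polynomial in the expected size.

\begin{corollary}
For every monotone generic Boolean query $Q$ and every $d$ there are $s$ and
$C$ such that every finite or countably infinite PDB of rank at most $d$
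satisfies
\[
  P(Q_s)\le P(Q)\le C(1+\mu)^{3s}\,P(Q_s).
\]
\end{corollary}

\begin{proof}
Take the envelope of Lemma~\ref{lem:envelope}(1). By
Lemma~\ref{lem:estimator}, $P(Q)=O(\Lambda^{2s}W)$. Now apply
Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Limits of the Approach}
Neither the rank bound nor monotonicity can be removed from
Corollary~\ref{cor:finite}. The proofs of the next two propositions are in the
appendix.

\begin{proposition}\label{pro:rank-needed}
Unless $\mathrm{NP}=\mathrm{RP}$, there is a constant-free Boolean Datalog
query that has no FPRAS on finite PDBs, even on those with $\mu\le\frac12$.
\end{proposition}

Since $\mu\le\frac12$ implies $P(\{\emptyset\})\ge\frac12$, a large probability
of the empty instance cannot replace the rank bound either. Below, NE and BPE
denote nondeterministic and bounded-error probabilistic time $2^{O(n)}$.

\begin{proposition}\label{pro:monotone-needed}
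Unless $\mathrm{NE}\subseteq\mathrm{BPE}$, there is a constant-free first-order
sentence that has no FPRAS on finite PDBs of rank $1$, even if all listed facts
have probability $\frac12$.
\end{proposition}

\begin{remark}\label{rem:effective}
The number $s$ cannot be computed from a first-order sentence $Q$. Indeed,
applied to an envelope with $a_f>0$ for all $f$, Theorem~\ref{thm:core} says
that $Q$ has a model with at most $s$ facts if it has a model at all. A
computable bound would contradict Trakhtenbrot's theorem that finite
satisfiability is undecidable \cite{Trakhtenbrot}. Thus every query has its
algorithm, but the algorithm cannot in general be constructed from the query.
\end{remark}

\section{Conclusions}
We have shown that the small probabilities of an open-world PDB can be
estimated with multiplicative error if the PDB is close to an accessible
factorization of bounded dimension. For monotone generic polynomial-time
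queries this takes polynomial time, and the rate at which the fact
probabilities converge plays no role. The algorithm is a plain importance
sampler. The difficulty lies in showing that it is enough to plant a bounded
number of facts.

Our exponents are not explicit. Remark~\ref{rem:effective} rules out computable
bounds for first-order sentences, but we do not know whether they exist for
Datalog programs. It is also open whether the algorithm can be derandomized.

Bounded rank is a sufficient condition, and we do not claim that it is the most
general one. Probabilities that depend on the order of the entities are a
natural next case. More generally, one may ask on which classes of
tuple-independent PDBs all Datalog queries can be approximated.

\appendix
\section*{Appendix: Omitted Proofs}

\subsection*{Proof of Lemma~\ref{lem:envelope}}
The case of rank $0$ is trivial, and an envelope can be padded with zeros. So
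we assume that the fiber space $V$ has dimension exactly $d\ge1$.

(1) The fibers are summable, so $V\subseteq\ell^1(\UU)$. By Auerbach's lemma,
$V$ has a basis $e_1,\dots,e_d$ of unit vectors whose coordinate functionals
have norm $1$. By the Hahn--Banach theorem, these functionals are given by
sequences $e_i^*\colon\UU\to[-1,1]$. Expanding the fibers in this basis, one
position after the other, yields
\[
  p_{R(u_1,\dots,u_k)}=\sum_{\vec\imath}\gamma_{R,\vec\imath}\,
  e_{i_1}(u_1)\cdots e_{i_k}(u_k),
  \qquad
  \gamma_{R,\vec\imath}=\sum_{\vec u}p_{R(\vec u)}\,
  e^*_{i_1}(u_1)\cdots e^*_{i_k}(u_k).
\]
Hence $\sum_{R,\vec\imath}|\gamma_{R,\vec\imath}|\le d^r\mu$. Let
$t_u\coloneqq\frac1d\sum_i|e_i(u)|$ and $y_{u,i}\coloneqq e_i(u)/(dt_u)$, with
$y_u\coloneqq0$ if $t_u=0$. The forms with coefficients
$d^{\ar(R)}\gamma_{R,\vec\imath}$ give the required envelope.

(2) Compute a basis of $V$ and write it as the columns of an $n\times d$
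matrix. By trying all sets of $d$ rows, find a spanner for the rows, belonging
to entities $w_1,\dots,w_d$. Let $y_u\in[-1,1]^d$ be the coefficients of row
$u$ in this spanner. Every fiber $\varphi$ satisfies
$\varphi(u)=\sum_iy_{u,i}\varphi(w_i)$. Applying this in each position gives
\[
  p_{R(u_1,\dots,u_k)}=\sum_{\vec\imath}
  p_{R(w_{i_1},\dots,w_{i_k})}\,y_{u_1,i_1}\cdots y_{u_k,i_k}.
\]
Let $t$ be uniform on the $n$ entities, and multiply the coefficients by $n^k$.
\qed

\subsection*{Proof of Proposition~\ref{pro:rank-needed}}
Let $Q$ be defined by the program
\begin{align*}
  \mathit{Good}(e)&\leftarrow
    \mathit{First}(e),\mathit{End}(e,v),\mathit{Chosen}(v),\\
  \mathit{Good}(e')&\leftarrow
    \mathit{Good}(e),\mathit{Next}(e,e'),\mathit{End}(e',v),\mathit{Chosen}(v),\\
  \mathit{Goal}&\leftarrow\mathit{Good}(e),\mathit{Last}(e).
\end{align*}
Given a graph with at least one edge, arrange its edges in a list, described by
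$\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$. Let $\mathit{End}$
relate each edge to its endpoints, and add a fact $\mathit{Chosen}(v)$ for
every vertex $v$. Let $N$ be the total number of facts and
$\sigma\coloneqq1/(2N)$. The $\mathit{Chosen}$ facts get probability
$\pi\coloneqq\sigma^N2^{-N-3}$ and all others get probability $\sigma$. Then
$\mu\le\frac12$.

Let $k$ be the least size of a vertex cover. The query holds if a vertex cover
is chosen and all facts of the other relations are present. It fails if fewer
than $k$ vertices are chosen. Thus
\[
  \sigma^N\pi^k\le P(Q)\le2^N\pi^k.
\]
For consecutive values of $k$, these intervals are separated by a factor of
$8$. So a $\frac12$-approximation determines $k$. An FPRAS would give
$\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection*{Proof of Proposition~\ref{pro:monotone-needed}}
Following an idea of Jaeger \cite{Jaeger}, we use spectra. By the theorem of
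Jones and Selman \cite{JS}, every set of positive integers that is in NE in
binary notation is the set of sizes of the finite models of some relational
first-order sentence $\varphi$. Take a set outside BPE. Suppose $\varphi$ has
$c$ relation symbols, of arity at most $k$. Add a symbol $T$ of arity $k+2$,
and let $Q$ be $\varphi$ relativized to the set $A$ of first entries of tuples
in $T$.

Give every fact over $\{1,\dots,n\}$ the probability $\frac12$. This PDB has
rank $1$ and a table of size polynomial in $n$. The event
$A\ne\{1,\dots,n\}$ has probability at most $\eta_n\coloneqq n2^{-n^{k+1}}$. If
$\varphi$ has no model of size $n$, then $P(Q)\le\eta_n$. If it has one, then
$P(Q)\ge(1-\eta_n)2^{-cn^k}$. For large $n$, a $\frac12$-approximation
distinguishes the two cases. An FPRAS would thus decide the set in randomized
time polynomial in $n$, which puts it in BPE. \qed

\end{document}
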